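# Symmetry Implies Replicability: The Price for Label-Invariant Tasks Is $n^{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is $\rho$-replicable if two runs that share a seed but use independent samples agree with probability at least $1-\rho$. Aamand, Aliakbarpour, Chen, Narayanan and Silwal showed that a replicable tester for a symmetric property may be assumed to ignore the labels of the domain. We prove a converse that holds for tasks with arbitrary outputs. If a task is invariant under relabeling and can be solved with $n$ samples, then it can be solved $\rho$-replicably with $O(n^{4/3}/\rho^2)$ samples and the same failure probability, whatever the size of the domain. This bound is optimal up to a constant factor.

One algorithm serves all such tasks. It replicably outputs a synthetic unlabeled sample that has exactly the law of a real sample of size $n$. We show that this algorithm is optimal for every finite symmetry group, up to a factor of two in $\rho$. Its cost is $\Theta(n^{3/2}/\rho^2)$ for the symmetry of closeness testing and $\Theta(n^3/\rho^2)$ for that of independence testing. In general, the cost is polynomial exactly when stabilizers of $n$ points have polynomially many orbits. For label-invariant tasks we also give a polynomial-time transformation with $O(n^{11/6}/\rho^2)$ samples.

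## 1 Introduction

A statistical study seldom ends with one test. It reports estimates, fitted models and follow-up analyses, some of them chosen after looking at the data. We would like a second team, working with new data, to recover the whole report. Impagliazzo, Lei, Pitassi and Sorrell made this requirement precise.

**Definition 1.1 (Replicability [ILPS22]).** An algorithm $\mathcal A(X;r)$ with seed $r$ is *$\rho$-replicable* if $\Pr[\mathcal A(X;r)\ne\mathcal A(X';r)]\le\rho$ for every distribution $p$, where $X$ and $X'$ are independent i.i.d. samples from $p$.

For one test, the cost of this requirement is well understood. A factor of $O(1/\rho^2)$ in the sample size always suffices, and sharper bounds are known for uniformity, closeness and independence testing [ILPS22, HIKLY24, LY24, AACNS25, DGKLY25]. Richer outputs are more expensive. The optimal composition theorem pays a factor nearly linear in the number of analyses [BBEGH26], and mean estimation pays a factor linear in the dimension [HIKLY24]. For general tasks, no function of $\rho$ and the ordinary sample complexity bounds the replicable one.

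Many questions about a distribution do not depend on the names of its elements. Examples are its entropy, its support size, its distance from uniformity and its sorted list of probabilities. Aamand et al. [AACNS25] proved that a replicable tester for such a property can be made label-invariant, and used this to obtain lower bounds. Banihashem et al. [BBEGH26] extended the reduction to general outputs. Both results begin with an algorithm that is already replicable.

We study the opposite direction: *does symmetry by itself make a task replicable, and at what price?*

### 1.1 Our Contributions

**Definition 1.2 (Invariant tasks and their price).** Let a finite group $G$ act on a finite domain $\mathcal X$. A *task* assigns a set $V(p)$ of valid outputs to every distribution $p$ on $\mathcal X$. It is *$G$-invariant* if $V(gp)=V(p)$ for all $g\in G$. An algorithm solves it with failure probability $\delta$ if, for every $p$, its output lies in $V(p)$ with probability at least $1-\delta$.

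The *price* $R_G(n,\rho)$ is the least $m$ with the following property: every $G$-invariant task solvable with $n$ samples and failure probability $1/10$ has a $\rho$-replicable algorithm with $m$ samples and failure probability $1/10$.

The output space is arbitrary, and we do not assume that validity can be checked from samples. Tasks whose answers name domain elements, such as finding heavy hitters, are not invariant in this sense.

| Symmetry | Familiar example | Price $R_G(n,\rho)$ on large domains |
|---|---|---|
| Relabel the domain | Uniformity, entropy | $\Theta(n^{4/3}/\rho^2)$ |
| Relabel two sources jointly | Closeness, divergences | $\Theta(n^{3/2}/\rho^2)$ |
| Relabel $k$ sources jointly | Homogeneity | $\Theta(n^{(2k+2)/(k+2)}/\rho^2)$ |
| Relabel each of $d\ge2$ axes | Independence | $\Theta(n^{d+1}/\rho^2)$ |

*Table 1: Summary of results. We know of no earlier bounds stated for these classes of tasks.*

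Constants may depend on $k$ and $d$. The upper bounds on $R_G$ preserve every failure probability. The lower bounds assume that $\rho\le1/100$ and that $n$ and the domain size exceed a constant. They hold even if the replicable algorithm may fail with probability $1/4$ and need only be replicable on the hard instances, which is *weak replicability* in the sense of [AACNS25].

**Contribution 1: The Price of Label-Invariant Tasks.** Let $\mathcal X=[N]\times[k]$, so that a sample is a symbol together with the source that produced it. Let $\mathfrak S_N$ permute the symbols. The case $k=1$ is ordinary label invariance.

**Theorem 1.3 (Main theorem).** For $G=\mathfrak S_N$ acting on $[N]\times[k]$,
$$R_G(n,\rho)=\Theta\!\left(\frac{n\cdot\min\{N,\;n^{k/(k+2)}\}}{\rho^2}\right).$$

As an example, take $T\ge2$ symmetric tests that each need $n_0$ samples. Without replicability, $O(n_0\log T)$ samples answer all of them. They can therefore be answered jointly and replicably with $O((n_0\log T)^{4/3}/\rho^2)$ samples, whereas composition [BBEGH26] gives $\tilde O(n_0T/\rho^2)$. The theorem does not improve the known bounds for a single test.

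With more samples, the transformation is efficient.

**Theorem 1.4 (Polynomial time).** Suppose $\mathcal A$ solves a label-invariant task on $[N]$ with $n$ samples and failure probability $\delta$. For every $\gamma\in(0,1)$, there is a $\rho$-replicable algorithm for the task with $O(n^{11/6}/\rho^2)$ samples and failure probability $\delta+\gamma$. It calls $\mathcal A$ once and otherwise runs in time $\mathrm{poly}(n,\log N,1/\rho,1/\gamma)$.

We leave open whether the exponent $4/3$ can be reached in polynomial time.

**Contribution 2: A Canonical Algorithm for All Invariant Tasks.** The *pattern* $\Phi_G(x_1,\dots,x_n)$ of a sample is its orbit under reordering and under $G$. For label invariance this is the *profile*, the multiset of symbol counts. An *exact sampler* for a statistic $\Phi$ is an algorithm whose output, given samples from any $p$, has the law of $\Phi$ on $n$ i.i.d. samples from $p$.

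The *canonical sampler* computes the law of the pattern of a random $n$-element subsample of its $m$ inputs. It then draws from that law by correlated sampling.

**Theorem 1.5 (Canonical sampler).** For every $G$ and $m\ge n$, the canonical sampler for $\Phi_G$ has the following properties.

1. It is exact. Its output is unchanged when its input is reordered or relabeled by $G$.
2. If it is $\rho$-replicable, then every $G$-invariant task solvable with $n$ samples and failure probability $\delta$ has a $\rho$-replicable algorithm with $m$ samples and failure probability $\delta$.
3. On each distribution, its probability of disagreement is at most twice that of any exact sampler with $m$ samples.
4. If $m\ge R_G(n,\rho)$, then it is $2\rho$-replicable.

The sampler does not need to know the task. Once two teams hold the same synthetic pattern, all their later analyses of it agree under a shared seed, however those analyses are chosen. By item 1, the teams may even use different labels. This is the permutation-robust replicability of [AACNS25].

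**Contribution 3: Tables, Ranks and General Symmetries.**

**Theorem 1.6 (Contingency tables and ranks).** Let $d\ge2$ and $N\ge n$. For $G=\mathfrak S_N^d$ acting coordinatewise on $[N]^d$,
$$R_G(n,\rho)=\Theta(n^{d+1}/\rho^2).$$
For every $d\ge1$, the multiset of coordinatewise rank vectors of $n$ points in $\mathbb R^d$ has an exact $\rho$-replicable sampler with $O(n^{d+1}/\rho^2)$ samples.

For a general group, let $\kappa_G(s)$ be the largest number of orbits on $\mathcal X$ of the pointwise stabilizer of at most $s$ points. It counts the ways in which a new point can relate to $s$ earlier ones.

**Theorem 1.7 (General symmetries).** There is an absolute constant $c>0$ such that, for every $G$ and for $s=\lfloor c(n/\log n)^{1/3}\rfloor$,
$$\Omega\!\left(\frac{n\,\kappa_G(s)}{\rho^2}\right)\le R_G(n,\rho)\le O\!\left(\frac{n^2\,\kappa_G(n)}{\rho^2}\right).$$

Thus a family of groups has a price polynomial in $n$ if and only if $\kappa_G$ is polynomially bounded over the family. For example, the groups $\mathrm{GL}_D(\mathbb F_2)$ acting on $\mathbb F_2^D$ have superpolynomial price, because fixing $s$ independent vectors fixes $2^s$ points.

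**Related Work.** Correlated sampling is a standard route to replicability [GKM21, BGH+23, KKMV23]. Soloff, Barber and Willett [SBW24] showed that subsampling makes bounded algorithms stable under the deletion of one point. Lemma 6.1 is in that spirit, but controls the entire output law under resampling of all the data. Sampling under differential privacy is studied in [RSSS21, CN24]. Our Lemma 6.3 adapts the clone argument for privacy amplification by shuffling [BBGN19, FMT21].

The quantity $n^{1/3}$ and the square-root scale behind it also occur in profile redundancy [ADO12] and in the analysis of profile maximum likelihood [ADOS17, HS21]. Those works do not concern replicability.

Lower bounds for replicable mean estimation appear in [HIKLY24, FLT26]. We give a self-contained variant that also covers outputs only weakly correlated with the parameter. It uses the integration by parts behind fingerprinting arguments [DSSUV15]. The rigid sets in Lemma 5.3 are analogues of robustly self-ordered graphs [GW21].

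## 2 Technical Overview

### 2.1 Replicability from Membership Leakage

Fix a data set of size $m$, choose a random subsample $S$ at rate $q=n/m$, and reveal its pattern $Y$. An observer who knows the data set tries to guess which points lie in $S$. We measure the observer's total advantage by
$$\Lambda=\sum_{i=1}^m\mathrm{Var}\big(\Pr[i\in S\mid Y]\big).$$
Applying the Efron–Stein inequality to the square root of the law of $Y$ shows that the canonical sampler disagrees with probability $O(\sqrt\Lambda)$. The number of possible outputs plays no role.

### 2.2 Where the Exponent 4/3 Comes From

Each symbol contributes at most $q$ to $\Lambda$. A symbol with expected count $\lambda$ fluctuates by about $\sqrt\lambda$, so symbols whose values of $\sqrt\lambda$ share a unit interval hide one another. We show that $M$ such symbols contribute only $q\cdot\mathrm{polylog}(M)$ in total.

A symbol in the $v$-th interval has expected count at least $v^2$, and the expected counts sum to $n$. Hence only $O(n^{1/3})$ intervals are occupied. The same constraint makes the logarithms average to a constant. After a separate argument for very rare symbols, we obtain $\Lambda=O(qn^{1/3})=O(n^{4/3}/m)$.

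### 2.3 Lower Bounds

The chaining argument of [AACNS25] follows a path of distributions along which the answer has to change. We replace the path by a $K$-dimensional cube. For a fixed seed, the regions on which the algorithm is nearly constant must have a large total boundary, and near that boundary it fails to replicate.

It remains to embed a cube whose coordinates can be recovered without labels. For label invariance, we recognize about $n^{1/3}$ symbols by their frequencies. For tables, a sparse rigid set identifies $\Theta(n)$ labels on each axis, and hence $\Theta(n^d)$ cells.

## 3 Preliminaries

We write $\mathrm{TV}$ for total variation distance and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, so that $\mathrm{TV}\le H$. Unmarked norms are Euclidean, $|z|$ is the sum of the entries of a nonnegative vector $z$, and logarithms are natural. Algorithms are measurable in their seeds. We often use that $\mathbb E[\mathbb E[f\mid Y]^2]$ cannot decrease when more information is added to $Y$.

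**Fact 3.1 (Correlated sampling; see [KT02, Hol07]).** Let $(r_y)$ be independent rate-one exponential variables indexed by a finite set, and put $\mathrm{CS}(P;r)=\arg\min_y r_y/P(y)$. Then $\mathrm{CS}(P;r)$ has law $P$, and
$$\Pr[\mathrm{CS}(P;r)\ne\mathrm{CS}(Q;r)]\le2\,\mathrm{TV}(P,Q).$$

Indeed, both outputs equal $y$ with probability $1/\sum_{y'}\max\{P(y')/P(y),Q(y')/Q(y)\}$. This is at least $\min\{P(y),Q(y)\}/(1+\mathrm{TV}(P,Q))$, and summing over $y$ gives the bound.

**Fact 3.2 (Efron–Stein [BLM13, Theorem 3.1]).** Let $F$ be a square-integrable function of independent variables $X_1,\dots,X_m$, and let $F_i$ be any such function that does not depend on $X_i$. Then $\mathrm{Var}(F)\le\sum_i\mathbb E(F-F_i)^2$.

**Fact 3.3 (Binomial estimates).** If $Z$ is binomial with mean $\lambda$, then
$$\Pr[|Z-\lambda|\ge t]\le2e^{-t^2/(2\lambda+2t/3)},\qquad \Pr[Z\le\lambda/2]\le e^{-\lambda/8},\qquad \mathbb E(Z-\lambda)^4\le3\lambda^2+\lambda .$$
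If $\lambda$ is an integer, then $\Pr[Z\ge\lambda]\ge1/2$. If $Z\sim\mathrm{Bin}(t-1,\pi)$, then $\mathbb E[1/(Z+1)]\le1/(t\pi)$.

**Fact 3.4 ([JSV04]).** The permanent of a nonnegative rational matrix can be approximated within a factor $1\pm\varepsilon$, with probability $1-\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.

## 4 The Canonical Sampler

**Definition 4.1.** Let $\Phi$ be a statistic of $n$ points that ignores their order and has finite range $\mathcal T$. For $x\in\mathcal X^m$, let $\mu_x$ be the law of $\Phi(x_S)$, where $S$ is a uniform $n$-element subset of $[m]$. The canonical sampler outputs $\mathrm{CS}(\mu_x;r)$.

By Fact 3.1, its probability of disagreement on $p$ is at most
$$2\,\mathbb E\,\mathrm{TV}(\mu_X,\mu_{X'}),\qquad X,X'\sim p^{\otimes m}.\tag{1}$$

*Proof of Theorem 1.5.*

**Item 1.** If $X\sim p^{\otimes m}$, then $X_S\sim p^{\otimes n}$, so the sampler is exact. Reordering or relabeling $x$ does not change $\mu_x$.

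**Item 2.** Run the sampler and choose a uniform tuple with the resulting pattern. Then run the given algorithm on that tuple. Use fresh parts of the shared seed for both steps, so that equal patterns give equal outputs. By exactness, the tuple is distributed as $n$ i.i.d. samples from $gp$ for a uniform $g\in G$. The output therefore lies in $V(gp)=V(p)$ with probability at least $1-\delta$.

**Item 3.** This is the uniqueness argument for symmetric unbiased estimators [Hal46]. Let $b_x$ be the output law of another exact sampler on input $x$, and let $\bar b_x$ be its average over reorderings of $x$. By the coupling inequality and convexity, that sampler disagrees with probability at least
$$\mathbb E\,\mathrm{TV}(b_X,b_{X'})\ge\mathbb E\,\mathrm{TV}(\bar b_X,\bar b_{X'}).$$
Exactness says that the homogeneous polynomial $\sum_x(\bar b_x-\mu_x)\prod_ip(x_i)$ vanishes on the simplex, so it vanishes identically. Each coefficient is a positive multiple of the corresponding $\bar b_x-\mu_x$. Hence $\bar b_x=\mu_x$ for all $x$, and (1) gives the claim.

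**Item 4.** We construct one invariant task whose solutions are all exact samplers. We may assume $|\mathcal X|\ge2$. Let $P_p$ be the law of the pattern of $n$ samples from $p$.

The output space is $\mathcal T\times(\mathbb R/\mathbb Z)$. A *trap* is a set $\bigcup_y\{y\}\times I_y$, where each $I_y$ is a half-open arc with rational endpoints. Write $b\in[0,1]^{\mathcal T}$ for its vector of arc lengths.

Assign a trap to every $G$-orbit of distributions so that each trap is assigned on a dense set. To do this, enumerate the countably many pairs of a trap and a basic open subset of the simplex, and give each pair an unused orbit that meets the open set. Assign the remaining orbits arbitrarily. The task on $p$ is to avoid the assigned trap if $\langle b,P_p\rangle<1/10$. Otherwise all outputs are valid. Outputting the pattern together with a uniform point of the circle solves this task with $n$ samples.

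Let $\mathcal B$ be a $\rho$-replicable solution with $m$ samples, and let $Q_p$ be the law of its first coordinate. Fix $p$ and a trap $F$ with $\langle b,P_p\rangle<1/10$. Both $P_p$ and $\Pr_p[\mathcal B\in F]$ are continuous in $p$, so density gives $\Pr_p[\mathcal B\in F]\le1/10$. Let $D$ be a common denominator of the entries of $b$. Averaging over the rotations of $F$ by multiples of $1/D$ gives $\langle b,Q_p\rangle\le1/10$.

If $P_p(y)<\tau<Q_p(y)$ for some $y$ and some rational $\tau$, then $b=\big((1-\tau)\mathbf 1+e_y\big)/10$ contradicts this. Hence $Q_p=P_p$ for every $p$, and item 3 applies. ∎

## 5 Lower Bounds via Cubes of Distributions

**Lemma 5.1 (Cube lemma).** Let $(p_\theta)_{\theta\in[-1,1]^K}$ be a smooth family with a common finite support, and suppose its Fisher information satisfies
$$\sum_x\frac{\nabla p_\theta(x)\nabla p_\theta(x)^{\top}}{p_\theta(x)}\preceq\iota I .$$
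Let $\mathcal A$ use $m$ samples, output a vector $w$ with $\|w\|\le1$, and be $\rho$-replicable on every $p_\theta$, where $\rho\le1/100$. Suppose that $t\ge2$ and that $\Pr[\langle w,\theta\rangle\ge t]\ge2/3$ when $\theta$ is uniform. Then
$$m\ge\frac{t^2}{100\,\iota\rho^2}.$$

*Proof.* For a fixed seed there are finitely many possible outputs. Let $\pi_w(\theta)$ be the probability of output $w$, and let $\pi^*=\max_w\pi_w$. Two runs disagree with probability $1-\sum_w\pi_w^2\ge1-\pi^*$. Averaging over the seed and $\theta$ gives
$$\mathbb E[1-\pi^*]\le\rho,\qquad\Pr[\pi^*<3/4]\le4\rho.\tag{2}$$
A directional derivative of $\pi_w$ is the covariance of an indicator with the score of $m$ samples. By Cauchy–Schwarz, $\|\nabla\pi_w\|\le\frac12\sqrt{m\iota}$.

Write $[u]_0^1$ for $u$ clipped to $[0,1]$, and define the Lipschitz functions
$$f_w(\theta)=[4\pi_w(\theta)-2]_0^1\cdot[\langle w,\theta\rangle/t]_0^1 .$$
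Integration by parts gives $\mathbb E_\theta[\theta_if_w]=\mathbb E_\theta\big[\frac{1-\theta_i^2}{2}\,\partial_if_w\big]$. Therefore
$$\mathbb E\sum_w\langle w,\theta\rangle f_w\le\frac12\,\mathbb E\sum_w\|\nabla f_w\|.\tag{3}$$

At most one $w$ has $\pi_w>1/2$. So, almost everywhere,
$$\sum_w\|\nabla f_w\|\le2\sqrt{m\iota}\cdot\mathbf 1[\pi^*<3/4]+1/t .$$
By (2), the right side of (3) is at most $4\rho\sqrt{m\iota}+1/(2t)$.

Every term on the left of (3) is nonnegative. By (2), with probability at least $2/3-\rho-4\rho\ge0.6$, the most likely output has both $\pi_w\ge3/4$ and $\langle w,\theta\rangle\ge t$. The left side is thus at least $0.6t$. Since $1/(2t)\le t/8$, we get $4\rho\sqrt{m\iota}\ge0.4t$. ∎

In the applications we use that a uniform $\theta$ has $\|\theta\|^2\ge K/4$ with probability at least $0.99$ when $K$ is large. Each hard task is specified on the orbits of certain $p_\theta$. On all other distributions, every output is valid.

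### 5.1 Label-Invariant Tasks

*Proof of the lower bound in Theorem 1.3.* Let $K=\min\{N-1,\lfloor cn^{k/(k+2)}\rfloor\}$ for a small constant $c=c(k)$. Put $\ell=\lceil K^{1/k}\rceil$ and $h^2=1280k/n$. Choose distinct points $v_1,\dots,v_K\in[\ell]^k$. Viewing a distribution as an $N\times k$ array, define the first $K$ rows by
$$\sqrt{p_\theta(a,\cdot)}=h\,(4v_a+\theta_ae_1).$$
Their total mass is at most $25kK\ell^2h^2$, which is at most $1/10$ when $c$ is small. Put the remaining mass on $(K+1,1)$.

**Separation.** For all $g,\theta,\theta'$,
$$H(gp_\theta,p_{\theta'})\ge h\|\theta-\theta'\|.\tag{4}$$
To see this, consider row $a\le K$ of $\sqrt{p_{\theta'}}$. Its distance from row $a$ of $\sqrt{p_\theta}$ is $h|\theta_a-\theta'_a|$. Its distance from any other row of $\sqrt{p_\theta}$ is at least $2h\ge h|\theta_a-\theta'_a|$. Summing the squares over $a$ proves (4).

In particular, the orbit of $p_\theta$ determines $\theta$. So the following task is invariant: on $gp_\theta$, output $\hat\theta\in[-1,1]^K$ with $\|\hat\theta-\theta\|\le\sqrt K/4$.

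**The task is solvable with $n$ samples.** The empirical distribution $\hat p$ of $p=gp_\theta$ satisfies
$$\mathbb EH^2(\hat p,p)\le\sum_{x:\,p(x)>0}\frac{\mathrm{Var}\,\hat p(x)}{p(x)}\le\frac{2kK}n .$$
Hence $H^2(\hat p,p)\le20kK/n$ with probability at least $9/10$. Choose $(\hat g,\hat\theta)$ to minimize $H(\hat p,\hat gp_{\hat\theta})$. The triangle inequality and (4) give $\|\hat\theta-\theta\|^2\le80kK/(nh^2)=K/16$.

**Replicable solutions are expensive.** If $\hat\theta$ is valid and $\|\theta\|\ge\sqrt K/2$, then $w=\hat\theta/\sqrt K$ satisfies $\langle w,\theta\rangle\ge\sqrt K/8$. The first $K$ rows contribute $4h^2I$ to the Fisher information. The last atom contributes a rank-one matrix of norm at most $4h^2\cdot0.1/0.9$. Lemma 5.1 with $\iota=5h^2$ and $t=\sqrt K/8$ gives $m=\Omega(nK/\rho^2)$. ∎

### 5.2 General Groups

For the remaining bounds, half of the mass lies on a *frame*, which lets an algorithm undo the relabeling. The other half lies on a *payload*, which encodes $\theta$.

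Let $\nu$ be a distribution, and let $z_1^\pm,\dots,z_K^\pm$ be $2K$ distinct points outside its support. With $\beta=\min\{1,\sqrt{K/n}\}$, define
$$p_\theta=\frac\nu2+\sum_{i=1}^K\sum_\pm\frac{1\pm\beta\theta_i/2}{4K}\,\delta_{z_i^\pm}.\tag{5}$$

**Lemma 5.2 (Frames).** Fix a constant $C_0$, and let $\min\{n,K\}$ be sufficiently large. Assume the following.

1. If $gp_\theta=p_{\theta'}$ for some $g\in G$, then $\theta=\theta'$.
2. From $n$ samples of any $gp_\theta$, one can compute a map $\tau:\mathcal X\to\mathcal X$ such that, with probability at least $0.97$, the image $p'$ of $gp_\theta$ under $\tau$ satisfies $\|p'-p_\theta\|_1\le\beta/100$ and $\|p'-p_\theta\|_2^2\le C_0/n$.

Then $R_G(2n,\rho)=\Omega(nK/\rho^2)$.

*Proof.* Let $t=\beta\sqrt n/(400\sqrt{2+4C_0})$, which is at least $2$. On $gp_\theta$ with $\|\theta\|^2\ge K/4$, the task is to output $w$ with $\|w\|\le1$ and $\langle w,\theta\rangle\ge t$. It is invariant by assumption 1.

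To solve it, compute $\tau$ and apply it to $n$ fresh samples. Let $W_i$ be the number of copies of $z_i^+$ minus the number of copies of $z_i^-$. Condition on a successful $\tau$. Then $W$ is a sum of $n$ i.i.d. vectors in $\{0,\pm e_1,\dots,\pm e_K\}$. Call their mean $\Delta$.

Under $p_\theta$ itself, this mean would be $\beta\theta/(4K)$. Assumption 2 therefore gives
$$\langle\Delta,\theta\rangle\ge\frac\beta{16}-\frac\beta{100}\ge\frac\beta{20},\qquad\|\Delta\|^2\le\frac{1+4C_0}n .$$
By Chebyshev's inequality, $\langle W,\theta\rangle\ge n\beta/40$ except with probability $1600/(n\beta^2)\le0.01$. Also $\mathbb E\|W\|^2\le n+n^2\|\Delta\|^2$, so $\|W\|\le10\sqrt{(2+4C_0)n}$ except with probability $0.01$. Thus $w=W/\|W\|$ is valid with overall probability at least $0.95$.

The Fisher information of (5) is diagonal, with entries at most $\beta^2/(4K)$. Lemma 5.1 gives $m=\Omega(t^2K/(\beta^2\rho^2))=\Omega(nK/\rho^2)$. ∎

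*Proof of the lower bound in Theorem 1.7.* Write $\kappa=\kappa_G(s)$. If $\kappa<8s$, then $\kappa=O(\min\{|\mathcal X|,n^{1/3}\})$. The bound then follows from Section 5.1, because label-invariant tasks are $G$-invariant.

Otherwise, choose distinct points $u_1,\dots,u_s$ whose stabilizer $G_u$ has $\kappa$ orbits. Let $K=\lfloor(\kappa-s)/2\rfloor\ge3\kappa/8\ge3s$. Choose the payload from $2K$ distinct orbits other than the $\{u_j\}$, and take $\nu(u_j)\propto s+j$. We apply Lemma 5.2 with $\lfloor n/2\rfloor$ in place of $n$.

Under $p_\theta$, the frame masses lie in $[1/(4s),1/s]$ and differ from one another by at least $1/(4s^2)$. The payload masses are at most $1/(8s)$. So if $gp_\theta=p_{\theta'}$, then $g\in G_u$ and $g$ permutes the payload. Since the payload points lie in distinct orbits of $G_u$, each is fixed. This proves assumption 1.

Pack the payload into at most $8s+1$ bins of mass at most $1/(8s)$. By Fact 3.3, each bin and each frame point has empirical frequency within less than $1/(16s^2)$ of its mass, except with total probability $O(s)\,e^{-\Omega(n/s^3)}$. This is at most $0.03$ for small $c$. On the good event, the $s$ most frequent points reveal $gu_1,\dots,gu_s$ in order.

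Choose $g'\in G$ with $g'u_j=gu_j$ for all $j$. Let $\tau(x)$ be the frame or payload point in the $G_u$-orbit of $g'^{-1}x$, if there is one, and arbitrary otherwise. Since $g'^{-1}g\in G_u$, we get $p'=p_\theta$. This proves assumption 2. ∎

### 5.3 Contingency Tables

**Lemma 5.3 (Rigid frames).** Fix $d\ge2$, and put $\varepsilon=1/(500d)$ and $A=24d/\varepsilon$. For all large $s$ and all $N\ge s$, there is a set $F\subseteq[s]^d$ with $As/2\le|F|\le2As$ and the following property. If $h\in\mathfrak S_N^d$ moves at least $\varepsilon s$ labels of $[s]$ on some axis, then $|hF\setminus F|\ge6ds$.

*Proof.* Include each point independently with probability $\pi=A/s^{d-1}$. The size bounds hold with probability $1-o(1)$.

Fix an axis and a set of at least $\varepsilon s$ labels on it. The number of points of $F$ that use these labels has mean at least $24ds$. It is below $12ds$ with probability at most $e^{-3ds}$. A union bound over the $d2^s$ choices shows that, with probability $1-o(1)$, every $h$ in the statement moves at least $12ds$ points of $F$.

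Now fix $h$, and suppose that $6ds$ points $x\in F$ have $hx\in F\setminus\{x\}$. Each pair $(x,hx)$ meets at most two others, so $2ds$ of these pairs are disjoint. The probability of this is at most
$$\binom{s^d}{2ds}\pi^{4ds}\le\left(\frac{eA^2}{2ds^{d-1}}\right)^{2ds}\le(A^2/s)^{2ds}.$$
The event depends on $h$ only through the images of the labels in $[s]$, with all images outside $[s]$ treated alike. There are at most $(s+1)^{ds}$ possibilities, so the union bound is $o(1)$. Thus fewer than $6ds$ of the moved points land in $F$. ∎

*Proof of the lower bound in Theorem 1.6.* It suffices to bound $R_G(2n,\rho)$. Let $s=\lfloor n/C_1\rfloor$ for a large constant $C_1$. Take $F$ from Lemma 5.3, and let $\nu$ be uniform on $F$.

**The payload.** Let $\Gamma=\{g:gF=F\}$. Each element of $\Gamma$ moves fewer than $\varepsilon s$ labels of $[s]$ on each axis. A label moved by some element of $\Gamma$ is moved by at least half of its elements. So each axis has at most $2\varepsilon s$ such labels.

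We can therefore take $K=\lfloor s^d/4\rfloor$ and choose the payload among the points of $[s]^d\setminus F$ fixed by all of $\Gamma$. For large $n$ we have $K\ge n$, so $\beta=1$. Frame points are heavier than payload points, so $gp_\theta=p_{\theta'}$ forces $g\in\Gamma$ and hence $\theta=\theta'$. This is assumption 1 of Lemma 5.2.

**Undoing the relabeling.** Let $\hat F$ be the set of points seen at least twice in $n$ samples from $gp_\theta$. Each frame point has expected count at least $C_1/(4A)$. The expected number of repeated payload points is at most $n^2/K=O(1)$. Hence, for large $C_1$ and then large $n$,
$$\mathbb E|\hat F\triangle gF|\le2As\,e^{-C_1/(32A)}+O(1)\le s/100 .$$
With probability at least $0.99$, we have $|\hat F\triangle gF|\le s$.

Choose $g'$ to minimize $|\hat F\triangle g'F|$, and put $\tau=g'^{-1}$ and $h=g'^{-1}g$. Then $|hF\triangle F|\le2s$. By Lemma 5.3, $h$ moves at most $d\varepsilon s^d$ points of $[s]^d$. It follows that
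$$\|hp_\theta-p_\theta\|_1\le\frac{|hF\triangle F|}{2|F|}+2d\varepsilon s^d\cdot\frac3{8K}\le5d\varepsilon=\frac1{100}.$$
Also $\|hp_\theta-p_\theta\|_2^2\le2\max_xp_\theta(x)=O(1/n)$. This is assumption 2, and Lemma 5.2 gives $\Omega(nK/\rho^2)=\Omega(n^{d+1}/\rho^2)$. ∎

## 6 Upper Bounds via Membership Leakage

Put $q=n/m\le1/8$. We use two kinds of random subset $S\subseteq[m]$. A *uniform* subset has exactly $n$ elements. A *Bernoulli* subset contains each index independently with probability $q$. We use the second kind only for profiles, which are defined for samples of every size.

For a fixed $x\in\mathcal X^m$, let $Y=\Phi(x_S)$ and define the *leakage*
$$\Lambda(x)=\sum_{i=1}^m\mathrm{Var}\big(\Pr[i\in S\mid Y]\big).$$

**Lemma 6.1 (Leakage controls replicability).** For either kind of subset, let $L_x$ be the law of $Y$. For every $p$ and independent $X,X'\sim p^{\otimes m}$,
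$$\mathbb EH^2(L_X,L_{X'})\le8\,\mathbb E\Lambda(X).$$

*Proof.* Let $L_x^{-i}$ be the law of $Y$ given $i\notin S$. It does not depend on $x_i$. By Bayes' rule,
$$L_x(y)-L_x^{-i}(y)=L_x(y)\cdot\frac{\Pr[i\in S\mid Y=y]-q}{1-q}.$$
Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, we get $\sum_iH^2(L_x,L_x^{-i})\le\Lambda(x)/(1-q)^2\le4\Lambda(x)$. Applying Fact 3.2 for each $y$ gives
$$\mathbb EH^2(L_X,L_{X'})=2\sum_y\mathrm{Var}\sqrt{L_X(y)}\le2\sum_i\mathbb EH^2(L_X,L_X^{-i})\le8\,\mathbb E\Lambda(X).\qquad∎$$

For uniform subsets, (1) now shows that the canonical sampler is $6\sqrt{\sup_x\Lambda(x)}$-replicable.

### 6.1 General Groups, Ranks and Tables

**Lemma 6.2 (Counting extensions).** Let $S$ be uniform, and partition $[m]$ into blocks. For a block $B$ and a set $T$ of $n-1$ indices, let $e_B(T)$ be the number of values of $\Phi(x_{T\cup\{i\}})$ as $i$ ranges over $B\setminus T$. Then, for a uniform such $T$,
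$$\Lambda(x)\le2q\;\mathbb E_T\sum_B(|T\cap B|+1)\,e_B(T).$$

*Proof.* Fix $B$ and put $n_B=|S\cap B|$. When $n_B\ge1$, choose $J$ uniformly from $S\cap B$ and let $T=S\setminus\{J\}$. Outcomes with $n_B=0$ contribute zero below.

Each pair $(T,J)$ with $J\in B\setminus T$ has probability $\binom mn^{-1}/(|T\cap B|+1)$. So, given $T$ and $Y$, the index $J$ is uniform on the class $C(T,Y)=\{i\in B\setminus T:\Phi(x_{T\cup\{i\}})=Y\}$. Revealing first $n_B$ and then $T$ gives
$$\sum_{i\in B}\mathbb E\big[\Pr[i\in S\mid Y]^2\big]\le\mathbb E\Big[n_B^2\sum_{i\in B}\Pr[J=i\mid Y,n_B]^2\Big]\le\mathbb E\frac{n_B^2}{|C(T,Y)|}.$$
For a fixed $T$, the reciprocals of the class sizes sum over $J$ to $e_B(T)$. The last expectation therefore equals $\binom mn^{-1}\sum_T(|T\cap B|+1)e_B(T)$. Finally, $\binom m{n-1}/\binom mn=n/(m-n+1)\le2q$. ∎

*Proof of the upper bound in Theorem 1.7.* Use a single block. The pattern of $x_{T\cup\{i\}}$ is determined by the orbit of $x_i$ under the pointwise stabilizer of $x_T$. Hence $\Lambda(x)\le2n^2\kappa_G(n)/m$. Apply Lemma 6.1 and Theorem 1.5(2). ∎

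*Proof of the upper bounds in Theorem 1.6.* The rank of a point in a coordinate is the number of sample points that are strictly smaller in that coordinate. Let $\Phi$ be the multiset of rank vectors. Take $m$ divisible by $n$, sort the data by first coordinate, and cut it into $n$ consecutive blocks of equal size.

Given $T$, the value of $\Phi$ is determined by where each coordinate of $x_i$ falls: at a value used by $x_T$, or in one of the gaps. Each of the last $d-1$ coordinates has at most $2n$ such positions. In the first coordinate, the range of block $B$ contains at most $|T\cap B|+2$ values used by $x_T$. Thus
$$e_B(T)\le(2|T\cap B|+5)(2n)^{d-1}.$$
The variable $|T\cap B|$ has mean at most $1$ and second moment at most $2$. Lemma 6.2 gives $\Lambda(x)=O(n^{d+1}/m)$, which proves the claim for ranks.

Ranks record all ties, so they determine the pattern under $\mathfrak S_N^d$. The bound for tables follows from data processing in (1) and Theorem 1.5(2). ∎

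### 6.2 Label-Invariant Tasks

Fix $x\in([N]\times[k])^m$ and let $S$ be Bernoulli. We may assume $n\ge4$, since a smaller profile can be obtained by randomly deleting points from a larger one.

Let $c_{a,j}$ be the number of copies of $(a,j)$ in $x$. The number of copies in $S$ is $Z_{a,j}\sim\mathrm{Bin}(c_{a,j},q)$, with mean $\lambda_{a,j}=qc_{a,j}$. These counts are independent, and their means sum to $n$. The profile $Y$ is the multiset of the vectors $Z_a=(Z_{a,1},\dots,Z_{a,k})$. Define
$$f_{a,j}=\frac{Z_{a,j}-\lambda_{a,j}}{\sqrt{\lambda_{a,j}}},\qquad D_{a,j}=\mathbb E\big[\mathbb E[f_{a,j}\mid Y]^2\big]\le1,$$
with $f_{a,j}=0$ when $\lambda_{a,j}=0$. If $x_i=(a,j)$, then by symmetry $\Pr[i\in S\mid Y]=\mathbb E[Z_{a,j}\mid Y]/c_{a,j}$. So the copies of $(a,j)$ contribute exactly $qD_{a,j}$ to the leakage, and
$$\Lambda(x)=q\sum_{a,j}D_{a,j}.\tag{6}$$

We first show that a symbol is hidden by others with similar laws. Write $P_a$ for the law of $Z_a$.

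**Lemma 6.3 (Clones).** Let $f=f(Z_a)$ have mean zero and second moment at most one. Let $U$ be a set with $P_a(U)\ge1/2$. Suppose that $t-1$ other symbols $b$ satisfy $P_b(z)\ge\alpha P_a(z)$ for all $z\in U$, where $0<\alpha\le1$. Then
$$\mathbb E\big[\mathbb E[f\mid Y]^2\big]\le\frac2{\alpha t}+2\,\mathbb E[f^2\mathbf 1_{Z_a\notin U}].$$

*Proof.* Put $\pi=P_a(U)$, $Q=P_a(\cdot\mid U)$ and $\zeta=\mathbb E[f^2\mathbf 1_{Z_a\notin U}]$. Generate each of the $t-1$ other counts as follows. With probability $\alpha\pi$ it is a *clone*, drawn from $Q$. Otherwise it is drawn from the residual law.

Reveal which symbols are clones, whether $Z_a\in U$, and the counts of all non-clones other than $a$. If $Z_a\in U$, also reveal the multiset of the remaining counts. If $Z_a\notin U$, reveal everything. This information determines $Y$.

When $Z_a\in U$ and there are $C$ clones, the conditional mean of $f$ is its average over $C+1$ independent draws from $Q$. Hence
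$$\mathbb E\big[\mathbb E[f\mid Y]^2\big]\le\zeta+\pi(\mathbb E_Qf)^2+\pi\,\mathrm{Var}_Q(f)\,\mathbb E\frac1{C+1}.$$
Since $\pi\,\mathrm{Var}_Q(f)\le1$, Fact 3.3 bounds the last term by $2/(\alpha t)$. Since $\pi\,\mathbb E_Qf=-\mathbb E[f\mathbf 1_{Z_a\notin U}]$, Cauchy–Schwarz bounds the middle term by $(1-\pi)\zeta/\pi\le\zeta$. ∎

For $v\in\mathbb Z_{\ge0}^k$, say that symbol $a$ lies in *box* $v$ if $\lfloor\sqrt{\lambda_{a,l}}\rfloor=v_l$ for every $l$.

**Lemma 6.4 (One box).** For every $j$ and every set $B$ of $M\ge1$ symbols in one box,
$$\sum_{a\in B}D_{a,j}=O\big(\log^{2k+1}(2M)\big).$$

*Proof.* We may assume $M\ge2k$. Put $L=9\log(2M)$, $\sigma_l=v_l+1$ and $\eta_l=1/(8L\sigma_l)$.

**Cells.** In coordinate $l$, call a mean *tiny* if it is at most $1/M$, and put all tiny means in one class. The other means lie in $(1/M,1)$ if $v_l=0$, and in $[v_l^2,(v_l+1)^2)$ otherwise. Cut that range into intervals whose endpoints have ratio at most $1+\eta_l$. This takes $O(L^2)$ intervals in the first case and $O(L)$ in the second. Taking products over the coordinates partitions $B$ into $O(L^{2k})$ *cells*.

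Order each cell by decreasing $c_{a,j}$. For a symbol $a$, let $U=\prod_lU_l$, where
$$U_l=\begin{cases}\{z\ge0:|z-\lambda_{a,l}|\le L\sigma_l\}&\text{if $\lambda_{a,l}$ is not tiny},\\ \{0\}&\text{if $\lambda_{a,l}$ is tiny and }l\ne j,\\ \mathbb Z_{\ge0}&\text{if $\lambda_{a,l}$ is tiny and }l=j.\end{cases}$$

**Tails.** In a non-tiny coordinate, Fact 3.3 gives $\Pr[Z_{a,l}\notin U_l]\le2e^{-L/3}=1/(4M^3)$. In a tiny coordinate this probability is at most $1/M$. So $P_a(U)\ge1-k/M\ge1/2$.

We claim that $\mathbb E[f_{a,j}^2\mathbf 1_{Z_{a,l}\notin U_l}]\le1/M$ for every $l$. For $l\ne j$ this follows from independence. For $l=j$ with a tiny mean, the event is empty. For $l=j$ with a non-tiny mean, use Cauchy–Schwarz and $\mathbb Ef_{a,j}^4\le3+1/\lambda_{a,j}\le4M$. Summing over $l$ gives $\mathbb E[f_{a,j}^2\mathbf 1_{Z_a\notin U}]\le k/M$.

**Likelihood ratios.** Let $b$ precede $a$ in its cell. Fix $l$ and $z\in U_l$. Write $c=c_{a,l}$, $c'=c_{b,l}$ and $\beta_u=\Pr[\mathrm{Bin}(u,q)=z]$. We show that $\beta_{c'}\ge\beta_c/e$.

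If the coordinate is tiny and $l\ne j$, then $z=0$ and $\beta_{c'}\ge1-qc'\ge1/2$. If it is tiny and $l=j$, then $c'\ge c$, so $\beta_{c'}\ge(1-q)^{c'-c}\beta_c\ge\beta_c/2$.

In the non-tiny case we may assume $c\ne c'$. With $c_0=\min\{c,c'\}$, we have $1\le|c-c'|\le\eta_lc_0$. Hence $c_0\ge8L\sigma_l$, and $z\le qc+L\sigma_l\le c_0/2$. For $c_0<u\le\max\{c,c'\}$,
$$\frac{\beta_u}{\beta_{u-1}}=1+\frac{z-qu}{u-z},\qquad\left|\frac{z-qu}{u-z}\right|\le\frac{L\sigma_l+\eta_l\sigma_l^2}{c_0/2}\le\frac{4L\sigma_l}{c_0}\le\frac12 .$$
The logarithm of each ratio is at most $8L\sigma_l/c_0$ in absolute value, and there are at most $\eta_lc_0$ ratios. So $|\log(\beta_{c'}/\beta_c)|\le1$.

**Summing.** Lemma 6.3 now applies with $\alpha=e^{-k}$. The $t$-th symbol of a cell has $D_{a,j}\le2e^k/t+2k/M$. The first terms sum to $O(L)$ in each cell, and the second terms sum to $2k$ over all of $B$. ∎

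The box at the origin may contain as many as $m$ symbols that occur in $x$. Applying Lemma 6.4 to all of them would cost powers of $\log(1/\rho)$. The next lemma avoids this loss. Call $a$ *rare* if $|\lambda_a|\le1/n$.

**Lemma 6.5 (Rare symbols).** For every $j$, we have $\sum_{a\text{ rare}}D_{a,j}=O(1)$.

*Proof.* Let $Y_0$ be the multiset of the counts of the rare symbols, and let $P$ be its law. Let $I$ be the set of positions that hold a rare symbol from source $j$. The profile $Y$ is a function of $Y_0$ and the other counts, and those counts are independent of the rare positions. It therefore suffices to show that
$$\sum_{i\in I}\mathrm{Var}\big(\Pr[i\in S\mid Y_0]\big)=O(q).$$

For $i\in I$ holding symbol $a$, write $\Pr[i\in S\mid Y_0]=\sum_{z:\,z_j\ge1}u_{i,z}$, where $u_{i,z}=\Pr[i\in S,\ Z_a=z\mid Y_0]$. If $\phi_z(y)$ denotes the multiplicity of $z$ in $y$, then
$$\sum_{i\in I}u_{i,z}(y)=z_j\phi_z(y).\tag{7}$$

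Put $\omega=q/(1-q)\le2q$. Counting the choices of the other $|z|-1$ positions gives
$$\frac{\Pr[i\in S,\ Z_a=z]}{\Pr[Z_a=0]}\le\omega\,(\omega|c_a|)^{|z|-1}\le\omega\,(2/n)^{|z|-1}=:\omega_z .$$
For $y$ containing $z$, let $y^{-z}$ be obtained by replacing one copy of $z$ with $0$. Independence of the symbols gives $P(y)\,u_{i,z}(y)\le\omega_zP(y^{-z})$. The map $y\mapsto y^{-z}$ is injective and lowers $\phi_z$ by one. Together with (7), this yields
$$\sum_{i\in I}\mathbb Eu_{i,z}^2\le\omega_zz_j\sum_{y\ni z}P(y^{-z})\,\phi_z(y)\le\omega_zz_j\,(\mathbb E\phi_z+1).\tag{8}$$
Note that $\mathbb E\phi_z\le\mathbb E|S|=n$.

For $z=e_j$, we have $\mathbb Eu_{i,z}=\omega\Pr[Z_a=0]\ge\omega(1-1/n)$ and $\sum_i\mathbb Eu_{i,z}=\mathbb E\phi_z$. Subtracting the squared means from (8) gives
$$\sum_{i\in I}\mathrm{Var}(u_{i,z})\le\omega(\mathbb E\phi_z+1)-\omega(1-1/n)\,\mathbb E\phi_z\le2\omega .$$

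For $|z|\ge2$, the right side of (8) is at most $4\omega|z|\,2^{2-|z|}$, since $n\ge4$. At most $(s+1)^k$ vectors have $|z|=s$, so the square roots of these bounds sum to $O(\sqrt q)$. The triangle inequality in $L^2$, applied to the centered vectors $(u_{i,z})_{i\in I}$, completes the proof. ∎

**Proposition 6.6 (Leakage of the profile).** For Bernoulli subsets and every $x$,
$$\Lambda(x)=O\big(q\min\{N,\;n^{k/(k+2)}\}\big).$$

*Proof.* The bound $qkN$ is immediate from (6). For the other bound, fix $j$ and put $\ell=n^{1/(k+2)}$. We show that $\sum_aD_{a,j}=O(\ell^k)$.

The rare symbols contribute $O(1)$. The box at the origin has at most $n^2$ other symbols, which contribute $O(\log^{2k+1}n)=O(\ell^k)$.

For $v\ne0$, let $M_v$ be the number of symbols in box $v$. Then $\sum_vM_v\|v\|^2\le n$. So the boxes with $\|v\|>\ell$ hold at most $n/\ell^2=\ell^k$ symbols in total, and each of these contributes at most one.

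By Lemma 6.4, each remaining box contributes $O(M_v^{1/4})$. For every $t>0$ we have $M^{1/4}\le tM+t^{-1/3}$, as one sees by comparing $M$ with $t^{-4/3}$. Taking $t=\|v\|^2/\ell^2$ gives
$$\sum_{0<\|v\|\le\ell}M_v^{1/4}\le\frac n{\ell^2}+\sum_{0<\|v\|\le\ell}\left(\frac\ell{\|v\|}\right)^{2/3}=O(\ell^k),$$
where the last step uses $2/3<k$. ∎

*Proof of the upper bound in Theorem 1.3.* Let $L_x$ be the law of the profile of a Bernoulli subset, and let $\mu_x^{(s)}$ be its law for a uniform subset of size $s$. The profile determines $|S|$, whose law does not depend on $x$. For $s\ge n$, deleting $s-n$ random points is a channel on profiles that takes $\mu_x^{(s)}$ to $\mu_x$. Since $\Pr[|S|\ge n]\ge1/2$,
$$\mathrm{TV}(L_x,L_{x'})=\sum_s\Pr[|S|=s]\,\mathrm{TV}\big(\mu_x^{(s)},\mu_{x'}^{(s)}\big)\ge\tfrac12\,\mathrm{TV}(\mu_x,\mu_{x'}).$$
By (1), Lemma 6.1 and Proposition 6.6, the canonical sampler disagrees with probability
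$$O\Big(\sqrt{n\min\{N,\;n^{k/(k+2)}\}/m}\Big).$$
Theorem 1.5(2) finishes the proof. ∎

## 7 A Polynomial-Time Transformation

There are $e^{\Theta(\sqrt n)}$ profiles, too many to list. We instead generate the profile in $O(\sqrt n)$ expected steps, each with polynomially many choices. We use the notation of Section 6.2 with $k=1$.

*Proof of Theorem 1.4.* Encode a profile as a list $(z_1,\phi_1),(z_2,\phi_2),\dots$ followed by a stop symbol. Here $z_1>z_2>\dots$ are the positive counts that occur, and $\phi_t$ is the multiplicity of $z_t$. A profile of size $s$ has at most $\sqrt{2s}$ distinct positive counts. So under $L_x$, the expected length of the list is at most $\sqrt{2n}+1$.

**An ideal algorithm.** A *trial* draws from $L_x$ one entry at a time. Each step applies correlated sampling, with a fresh part of the seed, to the conditional law of the next entry. Repeat trials until the profile has size at least $n$. Then use the seed to delete uniformly random points until $n$ remain. The result has law $\mu_x$, and we continue as in Theorem 1.5(2).

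**Replicability.** Fix $x,x'$ and put $P=L_x$ and $Q=L_{x'}$. For an unfinished list $h$, let $P(h)$ be the probability of that prefix, and let $P_h$ be the law of the next entry. Put $b(h)=\sqrt{P(h)Q(h)}$. Sums over $h$ below range over unfinished lists with $b(h)>0$.

Both runs reach $h$ with probability at most $b(h)$. So one trial disagrees with probability at most
$$2\sum_hb(h)H(P_h,Q_h)\le2\Big(\sum_hb(h)\Big)^{1/2}\Big(\sum_hb(h)H^2(P_h,Q_h)\Big)^{1/2}.$$
The first sum on the right is at most the average of the two expected lengths, hence at most $\sqrt{2n}+1$. In the second sum, the term for $h$ equals $2b(h)-2\sum_eb(he)$, where $e$ ranges over the next entries. That sum telescopes to $H^2(P,Q)$.

Each trial is the last with probability at least $1/2$, so repetition costs at most a factor of two. By Lemma 6.1 and Proposition 6.6, the ideal algorithm disagrees with probability $O\big(n^{1/4}\sqrt{n^{4/3}/m}\big)$. This is at most $\rho/2$ for a suitable $m=O(n^{11/6}/\rho^2)$.

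**Implementation.** Suppose $x$ contains $M\le m$ distinct symbols. Consider a prefix $h=((z_1,\phi_1),\dots,(z_t,\phi_t))$ with $\sum_s\phi_s\le M$; other prefixes have probability zero. Form an $M\times M$ matrix $W$ with rows indexed by these symbols. It has $\phi_s$ columns equal to $(\Pr[Z_a=z_s])_a$ for each $s\le t$, and its other columns equal $(\Pr[Z_a<z_t])_a$. Then
$$P(h)=\frac{\mathrm{per}(W)}{\phi_1!\cdots\phi_t!\,\big(M-\sum_s\phi_s\big)!}.$$
For a finished list, the same formula holds with $(\Pr[Z_a=0])_a$ in the other columns.

Each step has at most $m^2+1$ choices, and each trial has at most $m+1$ steps. By Fact 3.4, we can approximate each conditional law to any inverse-polynomial accuracy in total variation, with inverse-polynomial failure probability. We stop after $O(\log(2/(\gamma\rho)))$ trials and carry out the random choices to polynomially many bits.

By Fact 3.1 and a union bound, the accuracy can be set so that, on every input, the implementation agrees with the ideal algorithm except with probability $\min\{\gamma,\rho/4\}$. It is then $\rho$-replicable and fails with probability at most $\delta+\gamma$. Generating a random tuple with the final profile takes time $\mathrm{poly}(n,\log N)$, and $\mathcal A$ is called once. ∎
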